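# A One-Dimensional Proof of the Hall–Marron–Neeman Classification Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Marron and Neeman determined when the basic support vector machine classifies correctly, as the dimension grows and the sample sizes stay fixed. We give a short, complete proof under their assumptions: bounded fourth moments, weakly dependent coordinates, and convergent averages of the variances and squared mean differences. One affine function sends the training and test data, asymptotically, to four points on a line, and one inequality shows that the classifier cuts midway between the outer two. The proof needs no limiting simplex, Lagrange multipliers or continuity theorem for optimizers. The same function gives their threshold for distance weighted discrimination.

## 1 Introduction

High Dimension, Low Sample Size (HDLSS) data have a rigid geometry. Hall, Marron and Neeman (2005), referred to below as HMN, showed under moment and mixing conditions that a rescaled sample of fixed size approaches a regular simplex as the dimension $d$ grows. Their main theorem, Theorem 1, derives from this a sharp threshold for the basic Support Vector Machine (SVM). Their Theorems 2 and 3 give thresholds for Distance Weighted Discrimination (DWD) and the nearest neighbor discriminator (NND).

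The difficulty in Theorem 1 is that the SVM hyperplane is defined by an optimization problem. HMN solve this problem for the limiting polyhedron, and locate a new datum by computing its distances from two simplex centroids. They treat as evident the convergence of the fitted hyperplane to that of the polyhedron.

Later arguments address this step. Nakayama, Yata and Aoshima (2017), who also allow weaker signals, approximate the Lagrangian dual and its maximizer. They find that every observation is a support vector, and then recover the intercept. For models with spikes or outliers, Nakayama (2026a) uses Berge's maximum theorem, and Nakayama (2026b) uses bounds on the dual together with the Karush–Kuhn–Tucker conditions. For further work on DWD see Qiao et al. (2010) and Egashira, Yata and Aoshima (2021).

Our proof does not solve the SVM problem, even in the limit. Let $v$ join the two sample means, and let $u$ join the closest points of the two convex hulls. Then $u$ is no longer than $v$. But each hull projects almost to a point along $v$, so $u$ has almost the same component in that direction as $v$ itself. Hence $u-v\to0$, and the rest of the calculation takes place on a line.

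The ingredients are familiar. Our affine function is the statistic of the average distance classifier; see Chan and Hall (2009). The inequality is the usual error bound for nearest point problems, as in Gilbert (1966). The collapse of projected samples is the "data piling" of Marron, Todd and Ahn (2007). Asymptotic agreement of the normal directions of different classifiers is also known; see Bolivar-Cime and Marron (2013) and Qiao and Zhang (2015). The contribution here is the direct derivation of both the direction and the intercept from piling along $v$.

Section 2 illustrates the idea for Gaussian data, and Section 3 gives its general form. The theorems are stated in Section 4 and derived in Section 5. The whole proof of Theorem 1 consists of Sections 3.2, 5.1 and 5.2.

## 2 Standard Gaussian Illustration

Take $m$ vectors with independent $N(0,1)$ entries and $n$ vectors with independent $N(\mu,1)$ entries. Divide them by $d^{1/2}$, and call the results $x_1,\dots,x_m$ and $y_1,\dots,y_n$. Let $x_0$ and $y_0$ be new data of the two kinds, and put $v=\bar x-\bar y$. For $i,j\ge1$ the law of large numbers gives

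$$
v\cdot x_i\to \frac1m,\qquad v\cdot x_0\to0,\qquad v\cdot y_0\to-\mu^2,\qquad v\cdot y_j\to-\mu^2-\frac1n .
$$

Each training point is pushed outwards, because it contributes to $v$. A cut midway between the two training samples leaves $x_0$ on the correct side when $\mu^2>1/m-1/n$. This is the HMN threshold for unit variances. We shall show that the same picture holds in general, and that the SVM makes this cut.

## 3 General Geometrical Representation

### 3.1 Pairwise distances

Let $X=(X^{(1)},X^{(2)},\dots)$ and $Y=(Y^{(1)},Y^{(2)},\dots)$ be random sequences. Assume:

1. The fourth moments of $X^{(k)}$ and $Y^{(k)}$ are bounded in $k$.

2. For finite constants $\sigma,\tau,\mu\ge0$,
$$
\frac1d\sum_{k=1}^d\operatorname{var}X^{(k)}\to\sigma^2,\qquad
\frac1d\sum_{k=1}^d\operatorname{var}Y^{(k)}\to\tau^2,\qquad
\frac1d\sum_{k=1}^d\big(EX^{(k)}-EY^{(k)}\big)^2\to\mu^2 .
$$

3. If $U$ and $V$ are independent, each distributed as $X$ or as $Y$, then the variables $W_k=(U^{(k)}-V^{(k)})^2$ satisfy
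$$
\gamma(K)\equiv\sup_{|k-k'|\ge K}|\operatorname{cov}(W_k,W_{k'})|\to0\quad\text{as }K\to\infty .
$$

Assumptions 1 and 2 are those of HMN. Assumption 3 follows from their $\rho$-mixing condition; see Section 5.7.

Let $x_0,\dots,x_m$ be copies of $d^{-1/2}(X^{(1)},\dots,X^{(d)})$, and let $y_0,\dots,y_n$ be copies of $d^{-1/2}(Y^{(1)},\dots,Y^{(d)})$, all independent. The points $x_0$ and $y_0$ are new data. The other $N=m+n$ points form the training samples $\mathcal X$ and $\mathcal Y$, with means $\bar x$ and $\bar y$. The rescaling affects none of the classifiers. Throughout, $m,n\ge1$ are fixed, $d\to\infty$, and random quantities converge in probability.

Put $\ell^2=\sigma^2+\tau^2+\mu^2$. Chebyshev's inequality gives (Section 5.1)

$$
\|x_i-x_j\|^2\to2\sigma^2,\quad \|y_i-y_j\|^2\to2\tau^2\quad(i\ne j),\qquad
\|x_i-y_j\|^2\to\ell^2\quad(\text{all }i,j). \tag{1}
$$

This is the only probabilistic fact used for Theorems 1–3. The simplex representation of HMN also follows from (1), as Section 5.5 shows, but our proofs do not use it.

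### 3.2 Representation on a line

Define

$$
h(z)=\frac1{2n}\sum_{j=1}^n\|z-y_j\|^2-\frac1{2m}\sum_{i=1}^m\|z-x_i\|^2 .
$$

The terms in $\|z\|^2$ cancel, so $h$ is affine:

$$
h(z)-h(z')=v\cdot(z-z'),\qquad\text{where } v=\bar x-\bar y .
$$

Substitute (1) into the definition, remembering that a training point is at distance zero from itself. For $i,j\ge1$,

$$
\begin{aligned}
h(x_0)&\to\tfrac12\ell^2-\sigma^2, &\qquad h(x_i)&\to\tfrac12\ell^2-\sigma^2+\sigma^2/m,\\
h(y_0)&\to\tau^2-\tfrac12\ell^2, & h(y_j)&\to\tau^2-\tfrac12\ell^2-\tau^2/n .
\end{aligned} \tag{2}
$$

On the convex hull of finitely many points, an affine function lies between its least and greatest values at those points. Hence, for any points $P$ and $Q$ of the convex hulls of $\mathcal X$ and $\mathcal Y$ respectively, however they depend on the data,

$$
h(P)-h(x_0)\to\frac{\sigma^2}m,\qquad h(x_0)-h(y_0)\to\mu^2,\qquad h(y_0)-h(Q)\to\frac{\tau^2}n . \tag{3}
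$$

Figure 1 shows these relations. Adding them, and then taking the special case $P=\bar x$, $Q=\bar y$, we get

$$
v\cdot(P-Q)\to D\quad\text{and}\quad\|v\|^2\to D,\qquad\text{where } D=\mu^2+\frac{\sigma^2}m+\frac{\tau^2}n . \tag{4}
$$

```
hull of Y        new Y               new X        hull of X
    o--------------o-------------------o--------------o
         τ²/n               μ²              σ²/m
```

FIGURE 1: *Limiting values of $h$, and the gaps between them.*

## 4 Analysis of Discrimination Methods

Call a rule *consistent* if, with probability tending to 1, it assigns $x_0$ to the $X$ population and $y_0$ to the $Y$ population. Say that it *collapses to $Y$* if, with probability tending to 1, it assigns both to the $Y$ population. Theorems 1–3 are those of HMN. They hold under Assumptions 1–3, and more generally whenever (1) holds.

### 4.1 Support vector machine and distance weighted discrimination

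The basic SVM takes a closest pair of points $P$, $Q$ in the convex hulls of $\mathcal X$ and $\mathcal Y$, and uses their perpendicular bisector. Thus it assigns $z$ to $X$ or to $Y$ according as

$$
T(z)=\|z-Q\|^2-\|z-P\|^2
$$

is positive or negative.

**Theorem 1.** *Label the populations so that $\kappa\equiv\sigma^2/m-\tau^2/n\ge0$. Under (1), the basic SVM is consistent if $\mu^2>\kappa$, and collapses to $Y$ if $\mu^2<\kappa$.*

See Section 5.2.

Now fix $p>0$. Among hyperplanes that strictly separate $\mathcal X$ from $\mathcal Y$, DWD minimizes the sum $S_p$ of the distances to the training points, each raised to the power $-p$. Put $r=(n/m)^{1/(p+1)}$.

**Theorem 2.** *Label the populations so that $\kappa_p\equiv r\sigma^2/m-\tau^2/n\ge0$. Under (1), DWD is consistent if $\mu^2>\kappa_p$, and collapses to $Y$ if $\mu^2<\kappa_p$.*

See Section 5.3. The condition $\kappa_p\ge0$ is the same as HMN's $\sigma^2/m^{(p+2)/(p+1)}\ge\tau^2/n^{(p+2)/(p+1)}$. Neither theorem assumes that the samples are separable. The proofs show that they are, with probability tending to 1.

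### 4.2 The nearest neighbor rule

NND gives a new datum the label of the closest training point.

**Theorem 3.** *Label the populations so that $\sigma^2\ge\tau^2$. Under (1), NND is consistent if $\mu^2>\sigma^2-\tau^2$, and collapses to $Y$ if $\mu^2<\sigma^2-\tau^2$.*

See Section 5.4.

## 5 Technical Details

### 5.1 Law of large numbers

This step is the same as in HMN. Each squared distance in (1) has the form $d^{-1}\sum_{k\le d}W_k$. Since

$$
EW_k=\operatorname{var}U^{(k)}+\operatorname{var}V^{(k)}+\big(EU^{(k)}-EV^{(k)}\big)^2,
$$

its mean has the stated limit, by Assumption 2. By Assumption 1, $C=\sup_k\operatorname{var}W_k$ is finite. At most $2Kd$ pairs $(k,k')$ have $|k-k'|<K$, so the variance of the squared distance is at most $2KC/d+\gamma(K)$. Let $d\to\infty$ and then $K\to\infty$. Chebyshev's inequality gives (1).

### 5.2 Derivation for basic SVM

Let $P$, $Q$ be a closest pair, and put $u=P-Q$. The sample means belong to the hulls, so $\|u\|\le\|v\|$. By (4),

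$$
\|u-v\|^2\le2\|v\|^2-2\,v\cdot u\to2D-2D=0 . \tag{5}
$$

Next,

$$
T(z)=u\cdot(2z-P-Q)=2h(z)-h(P)-h(Q)+(u-v)\cdot(2z-P-Q). \tag{6}
$$

Take $z=x_0$ or $y_0$. Then $\|2z-P-Q\|$ is at most twice the greatest distance from $z$ to a training point, which is $O_p(1)$ by (1). So the last term of (6) tends to zero, and (3) gives

$$
T(x_0)\to\mu^2-\kappa,\qquad T(y_0)\to-\mu^2-\kappa .
$$

In both cases of the theorem, $\mu^2$ and $\kappa$ are nonnegative and unequal, so the second limit is negative. In particular, with probability tending to 1 we have $P\ne Q$, so the hulls are disjoint and the bisector is defined. The first limit is positive if $\mu^2>\kappa$ and negative if $\mu^2<\kappa$. This proves Theorem 1. ∎

### 5.3 Derivation for DWD

We compare the DWD hyperplane with a level set of $h$. Describe a separating hyperplane by its signed distance $f(z)=w\cdot z+b$, where $\|w\|=1$ and $f$ is positive on $\mathcal X$ and negative on $\mathcal Y$.

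Since $\mu^2\ne\kappa_p$, we have $D>0$. Put $\alpha=D^{1/2}/(1+r)$ and $\beta=r\alpha$, so that

$$
\alpha+\beta=D^{1/2},\qquad pm\,\alpha^{-p-1}=pn\,\beta^{-p-1}\equiv\lambda .
$$

By (3) and (4), the signed distance $f_0(z)=\alpha+\{h(z)-h(\bar x)\}/\|v\|$ tends to $\alpha$ on $\mathcal X$ and to $-\beta$ on $\mathcal Y$. So it separates the samples with probability tending to 1, and

$$
S_p(f_0)\to S\equiv m\alpha^{-p}+n\beta^{-p}.
$$

When the samples are separable a minimizer $f$ exists, because the separating pairs $(w,b)$ form a bounded set, on which $S_p$ is continuous and diverges as any distance tends to zero.

For $a,t>0$, let

$$
g_a(t)=t^{-p}-a^{-p}+pa^{-p-1}(t-a)
$$

be the excess of $t^{-p}$ over its tangent at $a$. It decreases strictly to zero on $(0,a]$ and increases strictly on $[a,\infty)$. Since $f(\bar x)-f(\bar y)=w\cdot v$,

$$
\begin{aligned}
\sum_{i=1}^m g_\alpha\big(f(x_i)\big)+\sum_{j=1}^n g_\beta\big(-f(y_j)\big)
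&=S_p(f)-S+\lambda\big(w\cdot v-D^{1/2}\big)\\
&\le S_p(f_0)-S+\lambda\big(\|v\|-D^{1/2}\big)\to0 .
\end{aligned}
$$

Each term on the left is nonnegative, so $f$ also tends to $\alpha$ on $\mathcal X$ and to $-\beta$ on $\mathcal Y$. Hence $w\cdot v\to D^{1/2}$, and

$$
\|D^{1/2}w-v\|^2=D-2D^{1/2}\,w\cdot v+\|v\|^2\to0 .
$$

For $z=x_0$ or $y_0$ we have $f(z)=f(\bar x)+w\cdot(z-\bar x)$, with $\|z-\bar x\|=O_p(1)$. Therefore

$$
D^{1/2}f(z)=\frac D{1+r}+h(z)-h(\bar x)+o_p(1),
$$

and (3) gives

$$
D^{1/2}f(x_0)\to\frac{\mu^2-\kappa_p}{1+r},\qquad D^{1/2}f(y_0)\to-\frac{r\mu^2+\kappa_p}{1+r}.
$$

The second limit is negative in both cases of the theorem, and the first has the sign of $\mu^2-\kappa_p$. This proves Theorem 2. ∎

### 5.4 Derivation for NND

Here HMN's argument is already immediate, and we include it for completeness. By (1), for $i,j\ge1$,

$$
\begin{aligned}
\|x_0-y_j\|^2-\|x_0-x_i\|^2&\to\mu^2-(\sigma^2-\tau^2),\\
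\|y_0-x_i\|^2-\|y_0-y_j\|^2&\to\mu^2+(\sigma^2-\tau^2).
\end{aligned}
$$

The second limit is positive in both cases of the theorem, and the sign of the first decides the label of $x_0$. This proves Theorem 3. ∎

### 5.5 The simplex representation

The representation of HMN says that, under (1), the training data have a congruent copy in $\mathbb R^{N-1}$ that converges to a fixed configuration. In that configuration the samples form regular simplices with edge lengths $2^{1/2}\sigma$ and $2^{1/2}\tau$, and every edge between them has length $\ell$.

This follows by classical scaling (Young and Householder, 1938). List the training points as $z_1,\dots,z_N$, and let $\Gamma_d$ be the matrix with entries

$$
(z_i-z_N)\cdot(z_j-z_N)=\tfrac12\big(\|z_i-z_N\|^2+\|z_j-z_N\|^2-\|z_i-z_j\|^2\big),\qquad i,j<N .
$$

The columns of $\Gamma_d^{1/2}$, together with the origin, have the same mutual distances as the data. By (1), $\Gamma_d$ converges to a fixed matrix. The square root is continuous on nonnegative definite matrices, so the columns converge too, and (1) gives the limiting edge lengths. ∎

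### 5.6 Weak signals

The argument of Section 5.2 also gives the fixed sample size result of Nakayama, Yata and Aoshima (2017), in which the average squared mean difference may tend to zero. Write $\sigma_d^2$, $\tau_d^2$ and $\mu_d^2$ for the three averages in Assumption 2, and put $\kappa_d=\sigma_d^2/m-\tau_d^2/n$. In place of Assumptions 1–3, impose their conditions:

- $\sigma_d$ and $\tau_d$ are bounded away from zero and infinity, and $\mu_d>0$ is bounded.
- For an unscaled $d$-vector $U$ from either population, with covariance matrix $\Sigma_U$, both $\operatorname{var}\|U-EU\|^2$ and $\operatorname{tr}\Sigma_U^2$ are $o(d^2\mu_d^4)$.

We claim that

$$
T(x_0)=\mu_d^2-\kappa_d+o_p(\mu_d^2),\qquad T(y_0)=-\mu_d^2-\kappa_d+o_p(\mu_d^2). \tag{7}
$$

Their Theorem 1 and Corollary 1 follow by reading off the signs.

Let $\varepsilon$ be the greatest absolute deviation of a squared distance in (1) from its mean. Expand $\|U-V\|^2$ about the means, and put $\delta=EU-EV$. Up to constant factors, the cross terms have variances

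$$
\operatorname{tr}(\Sigma_U\Sigma_V)\le(\operatorname{tr}\Sigma_U^2\,\operatorname{tr}\Sigma_V^2)^{1/2},\qquad
\delta^{\mathrm T}\Sigma_U\delta\le d\mu_d^2\,(\operatorname{tr}\Sigma_U^2)^{1/2},
$$

and likewise $\delta^{\mathrm T}\Sigma_V\delta$. So every term has variance $o(d^2\mu_d^4)$, and $\varepsilon=o_p(\mu_d^2)$. Each value of $h$ in (2) is within $\varepsilon$ of the expression shown there, evaluated at $\sigma_d,\tau_d,\mu_d$.

Write $u-v=(P-\bar x)-(Q-\bar y)=\sum_i c_iz_i$, with coefficients that sum to zero within each sample. Then

$$
\|u-v\|^2=-\tfrac12\sum_{i,j}c_ic_j\|z_i-z_j\|^2\ge\big\{\min(\sigma_d^2,\tau_d^2)-\tfrac12N\varepsilon\big\}\|c\|^2,
$$

while the inequality in (5) gives

$$
\|u-v\|^2\le-2\sum_i c_i\,h(z_i)\le2\varepsilon N^{1/2}\|c\| .
$$

Hence $\|c\|=O_p(\varepsilon)$, and so $\|u-v\|=O_p(\varepsilon)$. Substitution in (6) proves (7). ∎

### 5.7 The mixing condition

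HMN require that, for the pairs $(U,V)=(X,X)$, $(Y,Y)$ and $(X,Y)$, the correlation between $F(U^{(k)},V^{(k)})$ and $G(U^{(k')},V^{(k')})$ tend uniformly to zero as $|k-k'|\to\infty$. Here $F$ and $G$ are functions dominated by quadratics. They apply this with $F=G=(s-t)^2$ and independent $U$, $V$. Together with Assumption 1, that gives Assumption 3 at once.

Their printed domination condition is $|F|+|G|\le Cs^2t^2$, which $(s-t)^2$ does not satisfy. We check that Assumption 3 holds on this literal reading too.

Fix $0<\eta\le1$. Let each of $\phi$ and $\psi$ be one of $\max(s,0)$, $\max(-s,0)$ and $s^2$, redefined to be zero for $|s|\le\eta$. These functions are bounded by both $s^2/\eta$ and $s^4/\eta^3$. Put

$$
A=E\{\phi(X^{(k)})\psi(X^{(k')})\},\qquad B=E\phi(X^{(k)})\,E\psi(X^{(k')}).
$$

If $(X,X)$ denotes independent copies, take $F=\phi(s)\phi(t)$ and $G=\psi(s)\psi(t)$. Their covariance is $A^2-B^2$, and $(A-B)^2\le|A^2-B^2|$ because $A,B\ge0$. If $(X,X)$ denotes the same sequence twice, take the square roots of these functions, whose covariance is $A-B$. In each case the functions satisfy the printed bound and have bounded variances. So $A-B\to0$, uniformly as $|k-k'|\to\infty$.

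Truncation changes each function by at most $\eta$, and so changes $A-B$ by $O(\eta)$, uniformly in $k$ and $k'$. Letting $\eta\to0$ and using linearity, we obtain

$$
\operatorname{cov}\big\{(X^{(k)})^a,(X^{(k')})^{a'}\big\}\to0,\qquad a,a'\in\{0,1,2\},
$$

uniformly as $|k-k'|\to\infty$. The same holds for $Y$. Now expand $W_kW_{k'}$ into monomials, and factor each expectation using the independence of $U$ and $V$. All the factors are bounded, so $E(W_kW_{k'})-EW_k\,EW_{k'}\to0$ uniformly. This is Assumption 3. ∎

## 6 Summary and Conclusions

For fixed sample sizes, the distance limits (1) reduce the SVM and DWD to a problem about four points on a line, with gaps $\sigma^2/m$, $\mu^2$ and $\tau^2/n$. The two outer gaps arise because a training point is at distance zero from itself. Measured from the $X$ end, the SVM divides the whole segment in the ratio $1:1$, and DWD divides it in the ratio $m^{1/(p+1)}:n^{1/(p+1)}$. A rule is consistent when its cut falls strictly inside the middle gap, and collapses when the cut falls strictly outside it. As in HMN, no assertion is made when $\mu^2$ equals the threshold.

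## References

[1] BOLIVAR-CIME, A. and MARRON, J.S. (2013). Comparison of binary discrimination methods for high dimension low sample size data. *Journal of Multivariate Analysis*, 115, 108–121.

[2] CHAN, Y.-B. and HALL, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96, 469–478.

[3] EGASHIRA, K., YATA, K. and AOSHIMA, M. (2021). Asymptotic properties of distance-weighted discrimination and its bias correction for high-dimension, low-sample-size data. *Japanese Journal of Statistics and Data Science*, 4, 821–840.

[4] GILBERT, E.G. (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4, 61–80.

[5] HALL, P., MARRON, J.S. and NEEMAN, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 427–444. Statements are cited from the manuscript of November 7, 2004.

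[6] MARRON, J.S., TODD, M.J. and AHN, J. (2007). Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 1267–1271.

[7] NAKAYAMA, Y. (2026a). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

[8] NAKAYAMA, Y. (2026b). Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

[9] NAKAYAMA, Y., YATA, K. and AOSHIMA, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *Journal of Statistical Planning and Inference*, 191, 88–100.

[10] QIAO, X., ZHANG, H.H., LIU, Y., TODD, M.J. and MARRON, J.S. (2010). Weighted distance weighted discrimination and its asymptotic properties. *Journal of the American Statistical Association*, 105, 401–414.

[11] QIAO, X. and ZHANG, L. (2015). Flexible high-dimensional classification machines and their asymptotic properties. *Journal of Machine Learning Research*, 16, 1547–1572.

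[12] YOUNG, G. and HOUSEHOLDER, A.S. (1938). Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3, 19–22.
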